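# Unstabilized decomposition can take exponentially many iterations on single-commodity network problems with polynomially bounded data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Dantzig–Wolfe and Benders decomposition in their plain form: the master starts empty, is solved exactly and keeps everything generated, and pricing is exact and unstabilized. We construct single-commodity networks with $O(n)$ arcs and integer data of size $O(n^3)$ on which the generation of minimum cuts, or of shortest paths, needs more than $2^n$ iterations. No ties occur in the first $2^n$ iterations, and the master value stays at most $1/n$ of the optimum throughout them. We also prove an exponential lower bound, with two scenarios and polynomially bounded data, for the decomposition of network synthesis under uncertainty into deterministic synthesis problems, when the master has one convexity row per scenario.

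**Key-Words:** network synthesis, Dantzig–Wolfe decomposition, Benders decomposition, column generation, minimum cut, worst-case complexity.

## 1 Introduction

Decomposition is a standard way to solve large linear programs [2, 3]. A small master problem proposes prices or capacities, and a subproblem answers with the best new column or the most violated constraint. Networks gave the first applications: the generation of paths for flow problems [4, 5] and of cuts for synthesis problems [6].

Kosorukov [1] solves the deterministic synthesis problem for Gale's supply and demand model by a method of potentials. For finitely many scenarios he applies Dantzig–Wolfe decomposition to the dual, so that every subproblem is again a deterministic synthesis problem. He does not estimate how many subproblems are needed.

The closest negative result we know concerns Kelley's cutting-plane method [7], which can need exponentially many iterations in the dimension [8, Section 3.3.2]. That example is not polyhedral, and it chooses unfavourably among many optimal solutions of the master. Wolfe's minimum-norm-point method, which discards points, is also exponential [9, 10]. So are several classical flow algorithms on Zadeh's networks [11], which contain exponentially large numbers. On the positive side, a specially designed cutting-plane method is polynomial for perfect matchings [12].

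In this paper we show that plain decomposition is exponential even for one commodity and small integer data, where successive shortest paths need only polynomially many augmentations. Thus it has no pseudopolynomial iteration bound, even for approximating the optimal value. We first treat the deterministic problem (Theorems 1 and 2) and then the scheme of [1] for undefined factors (Theorem 3).

Several ingredients are familiar. Our counter uses a variant of the cover inequalities of superincreasing knapsacks [13]. Large coefficients are simulated by chains of equations, as in [14]. A label is encoded by the place where a path is cut, as in [15]. Circuits were simulated by flow networks in [16]. The main new step forces the method itself to load a prescribed system of equations into its master. This system is far from totally unimodular, although the underlying problem is a network problem.

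We use the following case of Gale's model. A directed network with arc set $\Gamma$ has one production node $s$ and one consumption node $t$ with demand $d$. Arc $j$ has initial capacity $b_j\ge0$, and each added unit of capacity costs $c_j>0$. In the notation of [1], $c_j=1/a_j$. We write $x(C)=\sum_{j\in C}x_j$.

## 2 Problem Formulation

The deterministic synthesis problem is

$$\min\{c\cdot x:\ x\ge0,\ \text{the capacities } b+x \text{ admit an } s\text{–}t \text{ flow of value } d\}.\tag{1}$$

A cut is the set of arcs entering a node set that contains $t$ but not $s$. By the max-flow min-cut theorem, (1) is equivalent to

$$\min\{c\cdot x:\ x\ge0,\ x(C)\ge d-b(C)\ \text{ for all } C\in\mathcal C\},\tag{2}$$

where $\mathcal C$ is the family of cuts. We call the members of $\mathcal C$ *rows*.

*Definition 1.* The *generation method* starts with no stored rows. In each iteration it finds an optimal solution $x$ of the *master*, which is (2) restricted to the stored rows. It then finds a row with the largest *violation* $d-b(C)-x(C)$. If the violation is positive, the row is stored permanently. Otherwise the method stops.

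For cuts, this is Benders decomposition with a maximum flow subproblem, or equivalently Dantzig–Wolfe decomposition of the dual.

We also consider (2) when $\mathcal C$ is the family of $s$–$t$ paths. Its dual is

$$\max\Big\{\sum_C\big(d-b(C)\big)y_C:\ y\ge0,\ \sum_{C\ni j}y_C\le c_j\ \text{ for all } j\Big\}.$$

This is a minimum cost flow problem with capacities $c_j$, shipping costs $b_j$ and revenue $d$ per unit. Definition 1 now describes the usual column generation with shortest path pricing, and $x$ is the vector of arc prices.

*Theorem 1.* For all integers $n,Q\ge2$ there is an instance of (1) with $O(n)$ arcs and positive integer data $b_j,d=O(n^3)$, $c_j=O(Qn)$, such that in each of the first $2^n$ iterations of the generation method for cuts:

1) the master has exactly one optimal solution;
2) exactly one row has the largest violation, and this violation is positive;
3) the master value is at most $1/Q$ of the optimal value of (2).

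*Theorem 2.* For all integers $n,Q\ge2$, properties 1)–3) also hold for the generation method for paths on an acyclic network with $O(n)$ arcs and integer data $0\le b_j,d=O(n^3)$, $0<c_j=O(Qn)$.

No row is stored twice, so $2^{O(n)}$ iterations always suffice with $O(n)$ arcs. Both bounds are therefore tight up to the constant in the exponent.

## 3 Problem Solution

We first build a linear program with small coefficients that counts in binary. Next we show how to make the method generate its constraints. Finally we realize the construction by cuts and by paths.

Fix $n\ge2$ and an integer $T\ge1$, to be chosen later. Put

$$L=16n+2,\qquad \Delta=20T,\qquad h=(L+1)\Delta .$$

Consider the equation $\bar w_0=h$ and, for $1\le k\le n$, the equations

$$\begin{aligned}
&\bar z_k+z_{ka}=h\quad(a=1,2,3,4),\\
&\bar w_k+w_{ka}=h\quad(a=1,2,3),\\
&\bar z_k+\bar w_{k-1}+w_{k1}+w_{k2}+w_{k3}=2h.
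\end{aligned}\tag{3}$$

List each of these $8n+1$ equations twice, and number the list from $1$ to $L$. To the $i$-th equation add a new variable $\kappa_i$ on the left and $i\Delta$ on the right. Append the equations $\kappa_i=i\Delta$.

We obtain $N=2L$ equations, whose right sides are distinct multiples of $\Delta$ in $[\Delta,3h-\Delta]$. Sort them by right side and write them as

$$x(R_i)=\beta_i,\quad 1\le i\le N,\qquad \beta_1<\dots<\beta_N.\tag{4}$$

Their variables are called *core* variables. Each lies in at least two and at most ten of the sets $R_i$. These sets do not depend on $T$.

Number the bits of an integer $0\le m<2^n$ from $1$ to $n$, starting with the least significant. For $m\le2^n-2$, let $k$ be the lowest zero bit of $m$. Define $Z_m$ to consist of $z_{k1},z_{k2},z_{k3}$ and of all four variables $z_{k'a}$ for every zero bit $k'>k$.

*Statement 1.* Let $0\le m<2^n$ and $r_0,\dots,r_{m-1}\in[3h-T,3h]$. Minimize

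$$\varphi(x)=w_{n1}+4\sum_{i=1}^N x(R_i)+6\sum_{i=1}^N\max\{0,\beta_i-x(R_i)\}$$

over core vectors $x\ge0$ with $x(Z_{m'})\ge r_{m'}$ for all $m'<m$. The optimal solution is unique and satisfies (4). It has $z_{ka}=0$ if bit $k$ of $m$ is zero, and $z_{ka}>T$ otherwise.

*Proof.* Let $K_0$ and $K_1$ be the sets of zero bits and one bits of $m$. For $k\in K_1$, let $m(k)<m$ agree with $m$ above bit $k$, have bit $k$ zero, and have all lower bits one. Put

$$\pi_k=3^{k-n-1},\qquad \Phi=\sum_{k\in K_1}\pi_k\,r_{m(k)}/3 .$$

Then $\sum_k\pi_k<1/2$ and $\sum_{k<k'}\pi_k<\pi_{k'}/2$. Abbreviate $z_k=z_{k1}$ and $w_k=w_{k1}$, and set $w_0=0$.

Define a solution $x^*$ of (4) by $z_k=0$ on $K_0$, $z_k=r_{m(k)}/3$ on $K_1$, and $w_k=(z_k+w_{k-1})/3$. All these values lie in $[0,h]$, so $x^*\ge0$.

Let $m'<m$, and let $k$ be the highest bit in which they differ. If $k$ is the lowest zero bit of $m'$, then $m'=m(k)$ and $x^*(Z_{m'})=r_{m'}$. Otherwise $x^*(Z_{m'})\ge4z_k\ge4(3h-T)/3\ge3h$. Thus $x^*$ is feasible, and $\varphi(x^*)=4\sum_i\beta_i+\Phi$.

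Now let $x$ be any feasible vector, and put $\varepsilon=\sum_i|x(R_i)-\beta_i|$. Then

$$\varphi(x)\ge4\sum_i\beta_i+w_n+2\varepsilon.\tag{5}$$

The absolute residuals of the original $8n+1$ equations sum to at most $\varepsilon$. The expression $3w_k-z_k-w_{k-1}$ is a combination of these residuals with coefficients of absolute value at most $2$. Hence

$$w_n=\sum_k\pi_k(3w_k-w_{k-1})\ge\sum_k\pi_kz_k-\varepsilon.\tag{6}$$

Similarly, $\sum_{k,a}|z_{ka}-z_k|\le3\varepsilon$. For $k\in K_1$, the constraint with index $m(k)$ therefore gives

$$3z_k+4\sum_{k'\in K_0,\ k'>k}z_{k'}\ge r_{m(k)}-3\varepsilon .$$

Multiply by $\pi_k/3$ and sum over $K_1$ to get

$$\sum_{k\in K_1}\pi_kz_k+\frac23\sum_{k\in K_0}\pi_kz_k\ge\Phi-\frac\varepsilon2 .$$

Together with (5) and (6), this yields

$$\varphi(x)\ge\varphi(x^*)+\frac\varepsilon2+\frac13\sum_{k\in K_0}\pi_kz_k .$$

So $x^*$ is optimal, and every optimal $x$ has $\varepsilon=0$ and $z_k=0$ on $K_0$. The constraints then give $z_k\ge r_{m(k)}/3$ on $K_1$, and $\sum_k\pi_kz_k=\Phi$ forces equality. Hence $x=x^*$. ∎

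We now describe the rows that load and drive this counter. Put $\nu=N+1$. Every core variable will be the variable of a *core arc* with the same name. The *core part* of a row is its set of core arcs.

*Definition 2.* A *template* is an arc set that contains the core arcs and further arcs $e_0,\dots,e_\nu,f_0,\dots,f_\nu$, together with a family of *regular rows*. Each regular row $C$ has an integer *tag* $\sigma(C)\in[0,T]$. It contains exactly one $e_i$ and exactly one $f_j$, where $(i,j)\ne(0,0)$, and $(i,j)$ is its *position*. We write $\sigma(i,j)$ for the least tag in a position, and require the following.

**(A)** For $1\le i\le\nu$, each of the positions $(i,0)$ and $(0,i)$ has exactly one row of least tag, and its core part is empty. Moreover, $\sigma(0,\nu)<\sigma(\nu,0)$.

**(B)** For $1\le i\le N$, position $(i,i)$ has exactly one row of least tag, and its core part is $R_i$.

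**(C)** Some row of position $(\nu,\nu)$ has an empty core part. Further, let $m\le2^n-2$, and let $x\ge0$ be supported on the core arcs, with $z_{ka}=0$ for the zero bits of $m$ and $z_{ka}>T$ for the one bits. Then exactly one row of position $(\nu,\nu)$ minimizes $\sigma(C)+x(C)$, and its core part is $Z_m$.

Denote the rows in (A) and (B) by $C_{i0}$, $C_{0i}$ and $C_{ii}$. Given a template, define for $1\le i\le N$

$$\begin{aligned}
2g_i&=\beta_i+\sigma(i,i)-\sigma(i,0)-\sigma(0,i)+\sigma(\nu,0)+\sigma(0,\nu),\\
E_i&=5h-2g_i+2T,
\end{aligned}\tag{7}$$

and put $g_\nu=3h/2$ and $E_\nu=0$. For $1\le i,j\le\nu$, let

$$W(i,j)=E_i+E_j+g_i+g_j,\qquad W(i,0)=W(0,i)=E_i+5h.$$

Choose the costs as follows.

- The core arcs have the costs given by the linear form $w_{n1}+4\sum_ix(R_i)$. Each is between $8$ and $40$.
- For $1\le i\le N$, arc $e_i$ costs $6$ and arc $f_i$ costs $7$.
- The arcs $e_0$ and $f_0$ cost $8N$.

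Call these arcs *special*, and let $S=O(n)$ be their total cost. All other arcs, including $e_\nu$ and $f_\nu$, are *ordinary* and cost $5QS$.

*Statement 2.* Consider (2) with these costs. Suppose its rows are the regular rows of a template, with right side $W(i,j)-\sigma(C)$ in position $(i,j)$, and possibly other rows with nonpositive right sides. Then properties 1)–3) of Theorem 1 hold in the first $3N+2^n+1$ iterations.

*Proof.* Since $2g_i-\beta_i\in[-2T,3T]$, we have $g_1\ge9T$ and $g_{i+1}-g_i\ge7T$ for $1\le i\le N$. Write $\gamma_i=W(i,0)$. For $1\le i,j\le N$,

$$E_i\ge2h,\qquad \gamma_i=10h-2g_i+2T\ge7h,\qquad W(i,j)=\gamma_i+2T+g_i-g_j.\tag{8}$$

All values of $W$ are at most $10h$, and those with an index $\nu$ are at most $6.5h$.

We show by induction that the method stores

- $C_{ii},C_{0i},C_{i0}$ for $i=1,\dots,N$;
- then $C_{0\nu},C_{\nu0}$;
- then rows of position $(\nu,\nu)$ with core parts $Z_0,Z_1,\dots,Z_{2^n-2}$.

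Each of these rows contains a special arc. Consequently, two facts hold for every optimal solution of the corresponding masters.

(a) Ordinary arcs have value zero. Otherwise we could decrease one of them and increase all special arcs by the same amount, at a lower cost.

(b) The value $x(e_0)$ is zero until $C_{0\nu}$ is stored, and is $5h-\sigma(0,\nu)$ afterwards. Indeed, any excess could be replaced by equal increases of $f_1,\dots,f_N$, and $7N<8N$. The symmetric assertion holds for $f_0$.

*First phase.* Fix $i\le N$, and suppose that the three rows for each index $1\le j<i$ are stored. By (a) and (b), they force

$$x(e_j)\ge\gamma_j-\sigma(j,0),\qquad x(f_j)\ge\gamma_j-\sigma(0,j).$$

These lower bounds already satisfy $C_{jj}$, so they are attained throughout this phase.

Call an arc *closed* if its value is at least $6h$. The arcs $e_j,f_j$ with $1\le j<i$ are closed. A row containing a closed arc has violation at most $4h$. By (8), every row that contains a closed arc, or lies outside the positions $(i,i),(0,i),(i,0)$, has violation at most $\gamma_i-5T$. The next three iterations are therefore as follows.

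1. The core arcs and $e_i,f_i$ have value zero. The row $C_{ii}$ has violation at least $\gamma_i+T$, while rows in other positions have violation at most $\gamma_i$. By (B), $C_{ii}$ is stored.

2. The master satisfies $C_{ii}$ using its unique cheapest arc $e_i$, which becomes closed. The row $C_{0i}$ has violation at least $\gamma_i-T$. By (A), it is stored.

3. Now $x(f_i)=\gamma_i-\sigma(0,i)$, so $f_i$ is closed. The remainder of $C_{ii}$ is supplied by $x(e_i)=2T-\sigma(i,i)+\sigma(0,i)\in[T,3T]$. The row $C_{i0}$ has violation at least $\gamma_i-4T$, and it is stored.

In each step, both the master solution and the chosen row are unique.

*Second phase.* From now on, the stored rows and (b) give $x(e_i),x(f_i)\ge E_i-T$ for all $i\ge1$. Hence a row of position $(i,j)$ with $i,j\ge1$ has violation at most

$$g_i+g_j+2T\le3h+2T.\tag{9}$$

Once $C_{i0}$ or $C_{0i}$ is stored, no row of its position is violated, by (A).

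Until they are stored, $C_{0\nu}$ and $C_{\nu0}$ have violations $5h-\sigma(0,\nu)$ and $5h-\sigma(\nu,0)$. Both exceed (9), and the first is larger. So these two rows are stored next, in this order.

In both iterations $x(f_0)=0$. The lower bounds on $x(e_i)$ and $x(f_i)$ then sum to at least $\gamma_i+E_i-2T$, which satisfies $C_{ii}$. Thus the unique master solution attains these bounds and vanishes on the core.

*Third phase.* Both $x(e_0)$ and $x(f_0)$ now have the positive values in (b). For $i\le N$, the lower bounds on $x(e_i)$ and $x(f_i)$ are positive and sum to

$$2E_i-\sigma(i,0)-\sigma(0,i)+\sigma(\nu,0)+\sigma(0,\nu).$$

The right side of $C_{ii}$ is $2E_i+2g_i-\sigma(i,i)$. By (7), it exceeds this sum by exactly $\beta_i$. Any shortfall of $x(R_i)$ below $\beta_i$ is supplied by $e_i$ at cost $6$ per unit.

Suppose rows with core parts $Z_0,\dots,Z_{m-1}$ have been stored, where $m\le2^n-2$. Their right sides lie in $[3h-T,3h]$. Up to an additive constant, the master is precisely the problem of Statement 1. Its solution is unique and encodes $m$.

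By (C), the most violated row of position $(\nu,\nu)$ is unique, has core part $Z_m$, and has violation at least $3h-T$. By (9), all other positions have violation at most $g_N+g_\nu+2T\le3h-5T$. This completes the induction and proves 1) and 2).

Finally, giving every special arc the value $10h$ satisfies all these masters, so their values are at most $10hS$. The row of position $(\nu,\nu)$ with empty core part contains only ordinary arcs. Hence the optimal value of (2) is at least $5QS(3h-T)\ge10hQS$. This proves 3). ∎

Both realizations will use

$$d=10h,\qquad b(e_0)=b(f_0)=g_1,\qquad b(e_i)=b(f_i)=5h-E_i-g_i\quad(i\ge1).\tag{10}$$

These numbers are positive. For $i,j\ge1$ they satisfy

$$\begin{aligned}
b(e_i)+b(f_j)&=d-W(i,j),\\
b(e_i)+b(f_0)+(g_i-g_1)&=d-W(i,0),
\end{aligned}\tag{11}$$

and the symmetric identity for $(0,i)$. All values of $b$ will be multiples of $1/2$. Doubling $b$ and $d$ makes them integers without changing the sequence of stored rows.

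We begin with cuts. Call a node *active* if it lies on the side of $t$. Take two internally disjoint paths from $s$ to $t$, with arcs in the orders

$$e_1,e_2,\dots,e_\nu,e_0\qquad\text{and}\qquad f_0,f_\nu,f_{\nu-1},\dots,f_1 .$$

Let $u_i$ be the head of $e_i$ and $v_i$ the head of $f_i$. A cut is regular if it meets each path once and does not contain both $e_0$ and $f_0$. In position $(i,j)$:

- $u_k$, for $k\ge1$, is active exactly when $1\le i\le k$;
- $v_k$, for $k\ge1$, is active exactly when $j=0$ or $j\ge k$;
- $v_0$ is active exactly when $j=0$.

Add the following nodes, called *gates*. References to $O_0$ are omitted.

| Gate | Type | Inputs |
|---|---|---|
| $A_i$, $1\le i\le\nu$ | AND | $u_i$ and $v_i$ |
| $[\xi]$, for each core variable $\xi$ other than the $z_{k4}$ | OR | all $A_i$ with $\xi\in R_i$; also $A_\nu$ if $\xi$ is some $z_{ka}$ |
| $B_k$, $1\le k\le n$ | AND | $A_\nu$ and $[z_{k1}]$ |
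| $O_k$, $1\le k\le n$ | OR | $B_k$ and $O_{k-1}$ |
| $[z_{k4}]$, $1\le k\le n$ | OR | $O_{k-1}$ and all $A_i$ with $z_{k4}\in R_i$ |

The core arc $\xi$ goes from $v_0$ to $[\xi]$ and has initial capacity $1$.

Process the gates in reverse topological order. For a gate $G$, let $I_G$ be the total initial capacity of the arcs already entering it. Add an arc of capacity $I_G+2$ from $G$ to each of its inputs. Add an arc from $s$ to $G$, of capacity $1$ for an OR gate and $I_G+3$ for an AND gate.

The tag of a cut is the initial capacity of the core arcs and gate arcs in it. Let $T$ be the total initial capacity of all these arcs. It depends only on $n$, so $h$ and (7) are well defined.

The number $I_G+2$ is at most three times the number of circuit paths starting at $G$, counting the trivial path. This is $O(n^2)$ for $A_\nu$ and $O(n)$ for every other gate. Each gate has $O(1)$ inputs. Hence $T=O(n^2)$ and $h=O(n^3)$.

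*Statement 3.* These regular cuts form a template.

*Proof.* Fix a position, and consider the change in the tag when one gate $G$ becomes active. The arc from $s$ contributes $1$ or $I_G+3$. The other entering arcs contribute between $0$ and $I_G$. Each active input contributes $-(I_G+2)$.

The change is therefore negative if the Boolean condition of $G$ holds, and positive otherwise. So the cut of least tag is unique and is obtained by evaluating the circuit.

In position $(i,0)$, the node $v_0$ is active, so no core arc is cut. In position $(0,i)$, all gates evaluate to zero, and again no core arc is cut. Moreover,

$$\sigma(0,\nu)=\sum_{i=1}^{\nu}(I_{A_i}+2).$$

In position $(\nu,0)$, the gates $A_1,\dots,A_N$ make the same contributions, while $A_\nu$ contributes $I_{A_\nu}+3$. This proves (A).

In position $(i,i)$, the only active $A$-gate is $A_i$. If $i\le N$, all $B$-gates and $O$-gates are inactive, so the core part is $R_i$. This proves (B).

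For (C), the choice with all gates inactive has empty core part and tag at most $T$. Hence a minimizer of $\sigma(C)+x(C)$ activates no gate whose core arc has value greater than $T$. By the calculation above, a gate is inactive if its condition fails. It is active if its condition holds and it has no core arc of positive value.

It follows that $[z_{k1}],[z_{k2}],[z_{k3}]$ and $B_k$ are active exactly for the zero bits $k$ of $m$. The gate $[z_{k4}]$ is active exactly when bit $k$ and some lower bit are zero. All other gates $[\xi]$ are inactive. The minimizer is unique, and its core part is $Z_m$. ∎

*Proof of Theorem 1.* Give the two paths the capacities (10), and add the following ordinary arcs.

- Add a reverse arc of capacity $d$ for each arc of the two paths that is not incident with $s$ or $t$.
- Add $u_\nu\to v_0$ with capacity $d$.
- For $1\le i\le N$, add $u_i\to v_0$ and $u_\nu\to v_{i+1}$, each with capacity $g_{i+1}-g_i$.

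Every irregular cut contains an arc of one of the first two kinds, so its right side is nonpositive. No regular cut contains such an arc.

The arcs of the third kind contribute $g_i-g_1$ in positions $(i,0)$ and $(0,i)$, and nothing in the other positions. By (11), every regular cut has right side $W(i,j)-\sigma(C)$. The network has $O(n)$ arcs, and Statements 2 and 3 complete the proof. ∎

*Proof of Theorem 2.* Take arcs $e_i=(s,u_i)$ and $f_i=(v_i,t)$ for $0\le i\le\nu$, with lengths (10). Take pairwise disjoint core arcs of length zero. A *link* is a new arc that leaves a node or the head of a core arc, and enters a node or the tail of a core arc. Repeated links are merged.

For $1\le i\le N$, order $R_i$ with its $\kappa$-variable first and the others as in (3). Join $u_i$, these core arcs, and $v_i$ successively by links of length $1$.

Add nodes $o_1,\dots,o_{n-1}$, put $o_n=v_\nu$, and add these links:

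- $u_\nu\to z_{k1}$ of length $7k$, for every $k$;
- $z_{k1}\to z_{k2}\to z_{k3}\to o_k$, each of length $1$;
- $o_{k-1}\to z_{k4}\to z_{k1}$, each of length $1$, and $o_{k-1}\to o_k$ of length $6$, for $k\ge2$;
- $u_\nu\to v_\nu$ of length $7n+7$.

Finally, for $1\le i\le\nu$, add arcs $u_i\to v_0$ and $u_0\to v_i$ of length $g_i-g_1$. Increase the length of $u_\nu\to v_0$ by $1$.

The tag of a path is the total length of its links, plus $1$ if it uses $u_\nu\to v_0$. Let $T=O(n^2)$ be the total length of all links. The network is acyclic and has $O(n)$ arcs. Every $s$–$t$ path is regular, and (11) gives the required right sides. It remains to verify Definition 2.

Each position in (A) contains one path, which has no core arc. Also $\sigma(0,\nu)=0<1=\sigma(\nu,0)$.

For (B), the path is forced if $|R_i|\le2$. If $|R_i|=3$, its first two core arcs and its last core arc are forced, and the direct link is the unique shortest way to complete it. The remaining sets come from the last line of (3). The only route from $\bar z_k$ to $w_{k3}$ passes through $\bar w_{k-1},w_{k1},w_{k2}$, so the path is again unique.

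For (C), the direct link gives a path with empty core part. A minimizer therefore avoids the core arcs of the one bits. Entering at a zero bit $k$ reaches $o_k$ with tag $7k+3$. Each later zero bit is then best passed through its four core arcs, at cost $5$. Each later one bit is bypassed at cost $6$.

Both costs are less than $7$, so entering at the lowest zero bit is strictly best. The resulting tag is at most $7n+3$, which beats the direct link. The core part is $Z_m$, and Statement 2 applies. ∎

Two common remedies do not remove the exponential behaviour.

First, the generated rows can be required to define facets. Adding ordinary arcs with $b_j=0$ between all ordered pairs of nodes does not change the run for cuts. Afterwards no cut contains another, and for paths this holds already. For a stored row $C$, the vector equal to $0$ on $C$ and to $d$ elsewhere violates only $C$. Since the feasible set of (2) is full-dimensional, $C$ defines a facet.

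Second, one may store up to $2^n$ most violated rows per iteration. For cuts, add $n$ disjoint two-arc $s$–$t$ paths of ordinary arcs with $b_j=1$, and increase $d$ by $n$. For paths, append $n$ pairs of parallel ordinary arcs of length zero. Each row becomes $2^n$ rows with the same right side and the same special arcs. By (a), the master solutions do not change.

## 4 The problem with undefined factors

Now let the initial capacities be one of $l$ vectors $b^1,\dots,b^l$, and denote the demand by $U$. The problem is

$$\min\{c\cdot x:\ x\ge0,\ b^k+x\ \text{admits an } s\text{–}t \text{ flow of value } U\ \text{for } k=1,\dots,l\}.\tag{12}$$

This is the case of [1, problem (11)] with one consumer and $a_j^k=1/c_j$.

Let $D$ be the set of pairs $(\lambda,\mu)$ with $\lambda_s=0$, $\lambda_t\ge0$ and

$$\lambda_{\mathrm{head}(j)}-\lambda_{\mathrm{tail}(j)}\le\mu_j,\qquad 0\le\mu_j\le c_j\qquad\text{for all arcs } j.$$

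The dual of (12) has one block $D$ for each scenario, linked by $\sum_k\mu^k\le c$. The bounds $\mu_j\le c_j$ inside the blocks are those introduced in [1].

We apply Dantzig–Wolfe decomposition with one convexity row per block. It starts from the zero columns, solves each master exactly, and retains all columns. The multipliers of the master form an optimal solution of

$$\begin{aligned}
\min\ &c\cdot x+\textstyle\sum_k\theta_k,\qquad x\ge0,\quad\theta\ge0,\\
&\theta_k\ge U\lambda_t-\mu\cdot(b^k+x)\quad\text{for each } (\lambda,\mu) \text{ stored for block } k.
\end{aligned}\tag{13}$$

For each $k$, the subproblem maximizes $U\lambda_t-\mu\cdot(b^k+x)$ over $D$. It is dual to a deterministic synthesis problem. Its solution is stored if its value exceeds $\theta_k$. The scheme stops when nothing is stored.

For $l=1$, the first subproblem is the dual of (12) itself, and its column already makes the master value optimal. With one more scenario the situation changes completely.

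*Theorem 3.* For every $n\ge2$ there is an instance of (12) with two scenarios, $O(n)$ arcs and integer data of size $O(n^4)$ on which this scheme does not stop in its first $2^n$ iterations. This holds for every choice of optimal solutions of the masters and subproblems.

We need to control all optimal solutions of a subproblem.

*Statement 4.* Suppose every arc costs at least $M>0$, and the capacities $u$ have maximum flow value $F<U$. Suppose there is a path $s\to r\to t$ whose first arc costs $M$ and whose second arc has capacity greater than $U$. Then every maximizer of $U\lambda_t-\mu\cdot u$ over $D$ has $\lambda_t=M$ and value $M(U-F)$. On the arcs of positive capacity, $\mu/M$ is a convex combination of incidence vectors of minimum cuts.

*Proof.* A minimum cut, multiplied by $M$, gives the value $M(U-F)$.

For $(\lambda,\mu)\in D$ and $0\le\tau<\lambda_t$, let $C_\tau$ be the cut entering $\{v:\lambda_v>\tau\}$. Arc $j$ belongs to $C_\tau$ for a set of $\tau$ of measure at most $\mu_j$. Therefore

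$$U\lambda_t-\mu\cdot u\le\int_0^{\lambda_t}\big(U-u(C_\tau)\big)\,d\tau .$$

The integrand is at most $U-F$. It is negative for $\tau\ge M$, because $\lambda_r\le M$ and so $C_\tau$ contains $r\to t$.

Hence the value $M(U-F)$ is optimal. Equality requires that $\lambda_t=M$ and that almost every $C_\tau$ is minimum. It also requires $\mu_j$ to equal the measure above whenever $u_j>0$. ∎

*Proof of Theorem 3.* Take the instance $(\Gamma,b,c,d)$ of Theorem 1 with $Q=2$. Put

$$M=c(\Gamma)+1,\qquad U=b(\Gamma)+|\Gamma|\,d .$$

Keep its nodes, add nodes $r_1,r_2$, and add nodes $p_j,q_j$ for each $j\in\Gamma$. The new network has the following arcs.

| Arcs | Class | Cost | Scenario 1 | Scenario 2 |
|---|---|---|---|---|
| $p_j\to q_j$ | middle | $M+c_j$ | $b_j$ | $b_j$ |
| $\mathrm{tail}(j)\to p_j$, $q_j\to\mathrm{head}(j)$, $r_1\to t$, $s\to r_2$ | $J_1$ | $M$ | $U+1$ | $0$ |
| $s\to p_j$, $q_j\to t$, $r_2\to t$ | $J_2$ | $M$ | $0$ | $U+1$ |
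| $s\to r_1$ | $J_2$ | $M$ | $U-d$ | $U+1$ |

Identify the middle arcs with $\Gamma$. We prove by induction that in each of the first $2^n$ iterations:

- $x$ vanishes on $J_2$, and $\theta_1=0$;
- the restriction $x_\Gamma$ is the master solution of the same iteration in Theorem 1.

Initially $x=0$ and $\theta=0$, so the assertion holds.

Consider scenario 2 at $x=0$. Every cut of capacity at most $U$ avoids $J_2$ and therefore contains all middle arcs. The cut entering $\{t,r_2\}\cup\{q_j:j\in\Gamma\}$ has capacity $b(\Gamma)$. By Statement 4, the first stored column has $\mu=M$ on $\Gamma$ and $\mu=0$ on $J_2$. Since $\mu\le M$ on $J_1$, all later masters satisfy

$$\theta_2+Mx(\Gamma)+Mx(J_1)\ge M|\Gamma|d.\tag{14}$$

Now assume the assertion for the iterations so far. Let $C$ be the unique minimum cut selected in the current iteration of Theorem 1.

In scenario 1, a cut of capacity at most $U$ avoids $J_1$. It therefore contains $s\to r_1$ and the middle arcs of a cut of the original network. Conversely, each original cut extends to such a cut: place $p_j$ with $\mathrm{tail}(j)$, $q_j$ with $\mathrm{head}(j)$, $r_1$ with $t$, and $r_2$ with $s$.

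All $b_j$ are positive. So in every minimum cut of scenario 1, the arcs of positive capacity are exactly $s\to r_1$ and those of $C$. Since $C$ is violated, the maximum flow is less than $U$. By Statement 4, the scheme stores the constraint

$$\theta_1+\sum_{j\in J_2}\mu_jx_j\ge M\big(d-b(C)-x(C)\big),\qquad 0\le\mu_j\le M.\tag{15}$$

In particular, it does not stop.

Let $x^\circ$ be the next master solution in Theorem 1. For any feasible point of the next problem (13), put $\eta=\theta_1/M+x(J_2)$. By the stored constraints (15), adding $\eta$ to every coordinate of $x_\Gamma$ gives a feasible point of the master in Theorem 1. Thus $c\cdot x_\Gamma+\eta\,c(\Gamma)\ge c\cdot x^\circ$. By (14), the objective of (13) is at least

$$M|\Gamma|d+c\cdot x_\Gamma+M\eta\ \ge\ M|\Gamma|d+c\cdot x^\circ+\eta.\tag{16}$$

The value $M|\Gamma|d+c\cdot x^\circ$ is attained. Take $x_\Gamma=x^\circ$, buy $|\Gamma|d-x^\circ(\Gamma)$ units on $s\to r_2$, and set all other variables to zero. This amount is nonnegative because $x^\circ_j\le d$. The point satisfies all stored constraints (15). It meets the demand in scenario 2, so by weak duality it satisfies every constraint stored for that scenario.

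By (16), every optimal solution has $\eta=0$. Uniqueness in Theorem 1 then gives $x_\Gamma=x^\circ$, which completes the induction. ∎

## 5 Conclusion

With exact masters, exact unstabilized pricing and no deletion, the generation of cuts or paths needs $2^{\Theta(|\Gamma|)}$ iterations in the worst case. This holds for one commodity and polynomially bounded integer data, and ties play no part. The cause is that a master can contain exponentially fine arithmetic even when the full problem is an ordinary flow problem.

For the decomposition of [1] with one convexity row per scenario, a single column gives the optimal value when there is one scenario. Two scenarios can already require exponentially many columns, whichever method solves the subproblems.

The results do not cover inexact pricing or stabilized methods such as the level method [17]. Nor do they settle the special case $b=0$, where the first subproblems are necessarily degenerate.
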